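# Tomography of sparse parametrized quantum states has a threshold at $p=4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametrized quantum state with $s$ nonzero coefficients among $D$ basis functions can be learned in mean square from a number of copies nearly linear in $s$. We determine how far this guarantee can be strengthened when the support is unknown. For a qubit in the Fourier basis, fixed $p\in[1,\infty]$ and $\epsilon\le1/800$, the sample complexity of tomography to $L^p$ error $\epsilon$ is, up to logarithmic factors,
$$\frac{s}{\epsilon^2}\,\min\{s,\;D/s,\;\epsilon^{-p/2}\}^{\max\{0,\,1-4/p\}}.$$
Nearly linear scaling thus extends to $p=4$ and in general no further. The lower bound allows adaptive classical choices of the parameter and arbitrary joint measurements. The upper bound runs a tomographic procedure as a black box at a ladder of tolerances. For $p=\infty$, large $s$, small $\epsilon$ and $D\ge s^3$, we obtain the sharp rate $\Theta(s^2\log D/\epsilon^2)$ in every real bounded orthonormal system containing the constant function.

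---

Many experiments prepare a family of quantum states $\rho(x)$, indexed by an evolution time or a control setting. Schreiber, Eisert and Meyer [1] formulated tomography for such families. They expand $\rho(\cdot)$ in bounded orthonormal functions and judge an estimate by the largest $L^p$ error of an expectation value. For $p=2$ and a given support of size $s$, they reduce the task to $\tilde O(s)$ runs of an ordinary tomographic procedure. They also give conditions under which the support can be identified. The cases $p=1$ and $p=\infty$ are left open. The latter matters because a small mean-square error can conceal a large error at the parameter value one later uses.

In this work, we determine the sample complexity for every $p$, up to logarithms, for a qubit in the Fourier basis. Our first contribution is an algorithm that achieves $L^4$ accuracy at essentially the cost of $L^2$ accuracy, in any real bounded orthonormal system and without knowing the support. It combines a few precise observations with many coarse ones.

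Our second contribution is a matching lower bound. The intuition is as follows. With $N$ copies, coefficients of size $1/\sqrt N$ go undetected, yet $s$ of them can add up to a peak of height $s/\sqrt N$. We show that such a peak can be hidden from every adaptive protocol if its width is about $1/s^2$. Its $L^p$ norm is then $s^{1-2/p}/\sqrt N$, which overtakes the usual error $\sqrt{s/N}$ at $p=4$.

Several earlier results are close to ours. Barreto and Lidar [2] combine classical shadows with compressed sensing for unknown supports and bound the mean-square error. The $L^p$ recovery guarantees of Moeller et al. [3] amplify observation errors by $s^{1/2-1/p}$. For $p\ge2$ they give $\tilde O(s^{2-2/p}/\epsilon^2)$ copies, the best bound we know of for $D\ge s^2$. We lower the exponent to $\max\{1,2-4/p\}$, which at $p=4$ saves a factor $\sqrt s$. Van Doornmalen et al. [4] prove that uniform learning of $s$-sparse Walsh polynomials in $n\ge s$ variables takes $\Theta(ns^2/\epsilon^2)$ noisy adaptive queries. This is the regime $D\ge2^s$ of one basis, whereas our lower bound starts at $D$ of order $s^2$ and covers general bounded bases. The quantity $s^2\log(1+D/s^2)$ also governs estimation of a linear functional in the non-adaptive Gaussian sequence model [5], and adaptive $\ell^2$ lower bounds appear in Ref. [6]. Changes of rate at a critical $p$ are familiar for smoothness classes [7].

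Our upper bound uses Maurey's sampling argument [8] in the manner of margin bounds [9], with an allocation of samples reminiscent of multilevel Monte Carlo [10]. Our lower bound replaces hidden components one at a time, as Cheu and Ullman do in a privacy setting [11]. Here every component affects every query, and we control the resulting feedback with a smoothed cutoff.

Section I fixes the setting and Section II gives the algorithm. Section III treats uniform recovery and Section IV general $p$. Section V extends the uniform lower bound to closed systems, and Section VI concludes. Two longer proofs are in the appendices.

## I. Sparse parametrized quantum states

Let $\mu$ be a probability measure on $\mathcal X$. Let $\varphi_0=1,\varphi_1,\dots,\varphi_D$ be real orthonormal functions with $|\varphi_k(x)|\le K$ everywhere. A finite-dimensional parametrized state
$$\rho(x)=\sum_{k=0}^D\alpha_k\varphi_k(x)$$
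is *$s$-sparse* if at most $s$ of $\alpha_1,\dots,\alpha_D$ are nonzero, where $1\le s\le D$. The *Fourier basis* is $1,\sqrt2\cos x,\sqrt2\sin x,\sqrt2\cos2x,\dots$ on $[0,2\pi)$ with uniform $\mu$. Passing to complex exponentials changes $s$ by at most a factor of two.

For a set $\mathcal O$ of observables of norm at most one, the figure of merit of Ref. [1] is
$$|||\hat\rho-\rho|||_{\mathcal O,p}=\sup_{O\in\mathcal O}\|e_O\|_p,\qquad e_O(x)=\operatorname{Tr}[O(\hat\rho(x)-\rho(x))].$$
As there, $\hat\rho$ need not be positive. A *tomographic procedure* uses $T(u,\delta)$ copies of one state to produce an estimate that is accurate to $u$ on all of $\mathcal O$, except with probability $\delta$.

A *protocol* requests $N$ copies at classical parameter values, each of which may depend on earlier outcomes. It may store the copies and measure them jointly. We write $N_p(s,D,\epsilon)$ for the least $N$ that achieves error $\epsilon$ with probability $2/3$ on every $s$-sparse qubit state, with $\mathcal O=\{X,Y,Z\}$.

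Our qubit lower bounds use only the observable $Z$ and the states
$$\rho_f(x)=\tfrac12\big(\mathbb I+f(x)Z\big).$$
They therefore also hold in larger systems whenever $\mathcal O$ contains $Z$ on one qubit. A copy of $\rho_f(x)$ can be prepared from one random sign with mean $f(x)$. On these states, every protocol is thus simulated by a randomized classical *learner*, which chooses $x_t$ after seeing $y_1,\dots,y_{t-1}$ and receives a sign $y_t$ with mean $f(x_t)$.

We need two consequences of Bernstein's inequality $\|e'\|_p\le L\|e\|_p$ for trigonometric polynomials of degree at most $L$ [12]. First, $\|e\|_\infty$ is at most twice the maximum of $|e|$ over $8L$ equispaced points. Second, for $n\ge L$ equispaced points $z_i$,
$$\Big(\frac1n\sum_i|e(z_i)|^p\Big)^{1/p}\le\|e\|_p+\frac{2\pi}n\|e'\|_p\le8\|e\|_p.\tag{1}$$
The first inequality follows from $|e(z_i)|\le|e(x)|+\int_{I_i}|e'|$ for $x$ in the arc $I_i=[z_i,z_{i+1})$.

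Throughout, $c$ and $C$ are positive constants, which are absolute unless a subscript indicates a dependence.

## II. Tomography with a ladder of tolerances

### Algorithm

Let $\mathcal O$ be finite and linearly independent, for example a set of Pauli words. We repeatedly double the tolerance and quadruple the number of parameter values. If $T$ scales as $u^{-2}$, all rungs of this ladder cost the same.

**Algorithm 1 (Ladder recovery).** The inputs are $s$, a tolerance $0<u\le1$ and a failure probability $0<\delta\le1/2$.

1. Set $J=\lfloor\log_4s\rfloor$ and $M_0=\lceil C_Ks\ln^4(2D/\delta)\rceil$. For $0\le j\le J$, set $M_j=4^jM_0$ and $u_j=2^ju$. Set $\delta'=\delta/(2\sum_jM_j)$.
2. For each $j$, draw $x_{j,1},\dots,x_{j,M_j}$ independently from $\mu$. At each point, run the tomographic procedure with parameters $(u_j,\delta')$ to obtain $\hat\rho_{j,i}$. If $u_j\ge1$, set $\hat\rho_{j,i}=0$ at no cost.
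3. For each $O\in\mathcal O$, let $\hat{\boldsymbol c}(O)$ solve the linear program
$$\min\|\boldsymbol c\|_1\quad\text{subject to}\quad\Big|\sum_kc_k\varphi_k(x_{j,i})-\operatorname{Tr}[O\hat\rho_{j,i}]\Big|\le u_j\ \text{ for all }j,i.$$
4. Output $\hat\rho=\sum_k\hat\alpha_k\varphi_k$, where $\operatorname{Tr}[O\hat\alpha_k]=\hat c_k(O)$ for all $O\in\mathcal O$.

### Error analysis

The lowest rung controls the $\ell^1$ error of the coefficients. Let $A_{ik}=\varphi_k(x_{0,i})/\sqrt{M_0}$, and let $\sigma(\boldsymbol c)$ be the $\ell^1$ distance from $\boldsymbol c$ to the vectors with at most $s+1$ nonzero entries.

**Lemma 1 (Robust recovery [13, Theorems 12.32, 6.13 and 4.25]).** *For sufficiently large $C_K$, with probability at least $1-\delta/4$, the matrix $A$ has restricted isometry constant at most $1/2$ at order $2s+2$. In that case, $\|\boldsymbol c'\|_1\le\|\boldsymbol c\|_1$ implies*
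$$\|\boldsymbol c'-\boldsymbol c\|_1\le C\big(\sigma(\boldsymbol c)+\sqrt s\,\|A(\boldsymbol c'-\boldsymbol c)\|_2\big).$$

The higher rungs control how often the error is large.

**Lemma 2 (Large values are rare).** *Let $B,\lambda>0$, draw $x_1,\dots,x_M$ independently from $\mu$, and set $m=\lceil2K^2(B/\lambda)^2\ln(8M)\rceil$. With probability at least $1-\delta_1$, every $e=\sum_kc_k\varphi_k$ with $\|\boldsymbol c\|_1\le B$ and $\max_i|e(x_i)|\le\lambda$ satisfies*
$$\mu(|e|>3\lambda)\le\beta:=\frac2M\Big(m\ln(2D+3)+\ln\frac1{\delta_1}\Big).$$

*Proof.* There are at most $(2D+3)^m$ averages $g$ of $m$ functions from $\{0,\pm B\varphi_0,\dots,\pm B\varphi_D\}$. By the union bound, with probability at least $1-\delta_1$, every such $g$ with $\max_i|g(x_i)|\le2\lambda$ has $\mu(|g|>2\lambda)\le\beta/2$. Assume this event.

Given $e$, draw the $m$ functions independently, choosing $\operatorname{sgn}(c_k)B\varphi_k$ with probability $|c_k|/B$ and zero otherwise. By Hoeffding's inequality, $\mathbb P[|g(x)-e(x)|>\lambda]\le1/(4M)$ for each $x$. Hence $\max_i|g(x_i)|\le2\lambda$ with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ we have $|g-e|\le\lambda$ on at least half of the set $\{|e|>3\lambda\}$. Some $g$ has both properties, so $\mu(|e|>3\lambda)\le2\mu(|g|>2\lambda)\le\beta$. ∎

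**Theorem 3 ($L^4$ recovery at nearly linear cost).** *Suppose that the coefficient vectors $\boldsymbol c(O)=(\operatorname{Tr}[O\alpha_k])_k$ satisfy $\sigma(\boldsymbol c(O))\le\sqrt s\,u$ for all $O\in\mathcal O$, as they do for every $s$-sparse state. With probability at least $1-\delta$, Algorithm 1 achieves*
$$|||\hat\rho-\rho|||_{\mathcal O,4}\le CKu\ln^{1/4}(2s),\qquad|||\hat\rho-\rho|||_{\mathcal O,\infty}\le CK\sqrt s\,u.$$
*If $T(v,\delta')\le T_0v^{-2}\ln(1/\delta')$ for $v<1$, it uses at most $C_KsT_0u^{-2}\operatorname{polylog}(2D/\delta)$ copies.*

*Proof.* With probability at least $1-\delta/2$, all tomographic runs succeed. The true coefficients are then feasible, and $|e_O(x_{j,i})|\le2u_j$. By Lemma 1, the coefficients of $e_O$ have $\ell^1$ norm at most $B=C_0\sqrt s\,u$, for an absolute constant $C_0\ge6$. In particular, $\|e_O\|_\infty\le KB$.

Apply Lemma 2 to rung $j$, with $\lambda=2u_j$ and $\delta_1=\delta/(4J+4)$. Since $4^j\le s$, we have $m\le CK^2s4^{-j}\ln(8M_j)$. For large $C_K$, this gives $\beta\le16^{-j}$. Simultaneously for all $O$, therefore,
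$$\mu(|e_O|>6\cdot2^ju)\le16^{-j}\qquad(0\le j\le J).$$

For $6u\le\lambda\le KB$, take the largest $j\le J$ with $6\cdot2^ju\le\lambda$. Then $\lambda\le2^jU$ for $U=2KC_0u$, and hence
$$\mu(|e_O|>\lambda)\le(U/\lambda)^4.$$
This bound is trivial for the remaining values of $\lambda$. Integrating it gives
$$\|e_O\|_4^4=\int_0^{KB}4\lambda^3\mu(|e_O|>\lambda)\,d\lambda\le U^4(1+2\ln s).$$
Each of the $J+1$ rungs uses at most $M_0T_0u^{-2}\ln(1/\delta')$ copies. ∎

For Pauli words of weight at most $\ell$ on $n\ge2$ qubits, classical shadows give $T_0=O(3^\ell\ell\log n)$ [14].

For exactly sparse states, Theorem 3 extends to an arbitrary set $\mathcal O$, including that of full tomography. Replace steps 3 and 4 by a search for any $s$-sparse operator-valued function that satisfies the constraints for all $O$. The restricted isometry property then bounds the $\ell^1$ error by $6\sqrt s\,u$ directly, and the rest of the proof is unchanged. We do not claim that this search is efficient.

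## III. Uniform tomography

### Hiding a peak

Our hard signals are sums of $s$ random components whose distribution is slightly biased by a secret $\theta$. Let $\mathcal G$ be a finite family of functions $\mathcal X\to[-1,1]$ with uniform distribution $\bar\pi$. For a distribution $\pi$ on $\mathcal G$, write $\pi[F]$ for the mean of $F$.

**Lemma 4 (Hiding lemma).** *Let $\theta$ be random, and let $\pi_0$ and $\pi_\theta$ be distributions on $\mathcal G$ such that*
$$\mathbb E_\theta\big(\pi_\theta[F]-\pi_0[F]\big)^2\le\kappa\,\bar\pi[F^2]\qquad\text{for all }F:\mathcal G\to\mathbb R.\tag{2}$$
*Let $0<sa\le1/4$. A learner makes $N$ adaptive queries to $f=a\sum_{j=1}^sg_j$, where the $g_j$ are drawn independently, either all from $\pi_\theta$ or all from $\pi_0$. The two resulting joint laws of $\theta$ and the learner's output have total variation distance at most*
$$3e^{10Na^2}(s^2\kappa)^{1/3}.$$

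The proof is in Appendix A. When the $g_j$ come from $\pi_0$, the output is independent of $\theta$.

### Sample complexity

**Theorem 5 (Uniform recovery).** *In every basis as in Section I, for $s\ge160K^4$ and $\epsilon\le1/(32K^2)$,*
$$\frac{s^2}{2000K^4\epsilon^2}\ln\frac D{40000s^2}\;\le\;N_\infty(s,D,\epsilon)\;\le\;\frac{CK^4s^2\ln(2D)}{\epsilon^2}.$$
*For fixed $K$, sufficiently large $s$ and $D\ge s^3$, this is $\Theta(s^2\log D/\epsilon^2)$.*

*Proof.* For the upper bound, we threshold empirical coefficients as in Ref. [4]. For each of the three Pauli observables, measure at $N/3$ points $x_t\sim\mu$ and average $y_t\varphi_k(x_t)$. With probability $2/3$, all these averages are within $\Delta=CK\sqrt{\ln(2D)/N}$ of the true coefficients. Discard those of size at most $\Delta$. The error is then confined to the true support and is uniformly at most $2K(s+1)\Delta$.

For the lower bound, set $\chi(z)=D^{-1}\sum_{k=1}^D\varphi_k(z)^2$. This function has mean one and is at most $K^2$, so $\mu(\chi\ge1/2)\ge1/(2K^2)$. Let $\theta=(z,\omega)$, where $z$ is drawn from $\mu$ conditioned on $\chi\ge1/2$ and $\omega$ is a uniform sign. Take
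$$g_{k,\sigma}=\frac{\sigma\varphi_k}K,\qquad\pi_\theta(k,\sigma)=\frac{1+\omega g_{k,\sigma}(z)}{2D},\qquad\pi_0=\bar\pi,$$
for $1\le k\le D$ and $\sigma=\pm1$. Then
$$\pi_\theta[F]-\pi_0[F]=\frac\omega{2DK}\sum_k\varphi_k(z)\big(F(k,+)-F(k,-)\big).$$
By orthonormality, its mean square under $\mu$ is at most $\bar\pi[F^2]/(DK^2)$. After conditioning, Eq. (2) holds with $\kappa=2/D$.

Set $a=8K^2\epsilon/s$, so that $\rho_f$ is a valid $s$-sparse state. Under $\pi_\theta$, the variable $\omega g_j(z)$ has mean $\chi(z)/K^2\ge1/(2K^2)$. Hoeffding's inequality gives $\omega f(z)\ge2\epsilon$, except with probability $e^{-s/(32K^4)}<0.01$.

Let $\hat f$ be the protocol's estimate of $f$. The conditional law of $z$ given $(f,\hat f)$ has a density with respect to $\mu$, so $|\hat f(z)-f(z)|\le\|\hat f-f\|_\infty$ almost surely. A successful protocol therefore has $\omega\hat f(z)>0$ with probability at least $0.656$. Under $\pi_0$, this probability is at most $1/2$. Lemma 4 implies
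$$3e^{10Na^2}(2s^2/D)^{1/3}\ge1/9,$$
which rearranges to the claim. ∎

The quadratic cost comes from not knowing the support. In the Fourier basis with a known support $S\ni0$, keep exactly the empirical coefficients in $S$. The estimate at $x$ is then an average of the variables $y_t\sum_{k\in S}\varphi_k(x_t)\varphi_k(x)$, whose modulus and second moment are at most $2(s+1)$. Bernstein's concentration inequality at $8D$ equispaced points shows that $O(s\log(2D)/\epsilon^2)$ copies suffice.

## IV. The sample complexity for all $p$

**Theorem 6 (Threshold at $p=4$).** *Fix $p\in[1,\infty]$ and use the Fourier basis. For all $1\le s\le D$ and $0<\epsilon\le1/800$,*
$$N_p(s,D,\epsilon)=\tilde\Theta\Big(\frac s{\epsilon^2}\,Q^{\max\{0,1-4/p\}}\Big),\qquad Q=\min\{s,\,D/s,\,\epsilon^{-p/2}\}.$$
*Here $\tilde\Theta$ hides factors of at most $C_p\ln^{C_p}(D/\epsilon)$, and $\epsilon^{-p/2}=\infty$ for $p=\infty$.*

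*Proof of the upper bound.* For $p\le4$, use Theorem 3. For $p>4$, add to Algorithm 1 a rung of $8D$ equispaced points with tolerance $u\sqrt{D/s}$. This rung also costs $\tilde O(s/u^2)$ copies. The true coefficients remain feasible, so the proof of Theorem 3 still applies, and now also $\|e_O\|_\infty\le4u\sqrt{D/s}$.

Finally, clip the estimated expectation values to $[-1,1]$, which cannot increase any error. The inequality $\|e\|_p\le\|e\|_4^{4/p}\|e\|_\infty^{1-4/p}$ gives
$$\|e_O\|_p\le C(\ln2s)^{1/p}\,u^{4/p}\min\{u\sqrt s,\;u\sqrt{D/s},\;1\}^{1-4/p}.$$
This is at most $\epsilon$ for $u=c_p\,\epsilon\,Q^{2/p-1/2}\ln^{-1/4}(2s)$, and $\tilde O(s/u^2)$ is then the claimed bound.

*Proof of the lower bound.* We first show by a standard argument that
$$N_p(s,D,\epsilon)\ge cs/\epsilon^2\qquad\text{for all }p\ge1.\tag{3}$$
Let $n=\lfloor s/2\rfloor+1$, $z_i=2\pi i/n$ and $\Phi(x)=\sin^2(nx/2)/(n\sin(x/2))^2$. The translates $\Phi(x-z_i)$ are nonnegative, have degree $n-1$ and sum to one. For uniform signs $\omega_i$ and $h=800\epsilon$, the function
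$$f_\omega=h\sum_i\omega_i\Phi(\cdot-z_i)$$
is thus $s$-sparse and bounded by $h$, with $f_\omega(z_i)=h\omega_i$.

Round the estimate to the nearest $f_{\omega'}$ in $L^1$. On success, Eq. (1) shows that $\omega'$ and $\omega$ differ in at most $n/100$ places. The average sign is therefore correct with probability at least $0.66$, and Fano's inequality gives $I(\omega;\omega')\ge0.05n$. Each answer has relative entropy at most $h^2$ from a uniform sign, so $I(\omega;\omega')\le Nh^2$. This proves Eq. (3), and with it the case $p\le4$.

For $p=\infty$, apply Theorem 5 with sparsity $s'=\min\{s,\lfloor\sqrt D/400\rfloor\}$. If $s'<640$, then $Q$ is bounded and Eq. (3) suffices.

For $4<p<\infty$, we hide many peaks at once. The construction is in Appendix B. ∎

In particular, $L^1$ tomography is no cheaper than $L^4$ tomography, up to logarithms. The proof of Eq. (3) uses a fixed support, so for $p\le4$ knowing the support saves at most logarithmic factors in the worst case.

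## V. Application to time evolution

The uniform lower bound persists for unitary dynamics, even with access to the entire system.

**Corollary 7 (Closed systems).** *Use the Fourier basis with $D$ even, $s\ge640$ and $\epsilon\le1/64$. There is an $n=O(\log(D/\epsilon))$ for which the lower bound of Theorem 5 holds for the following task. Given copies of a $2s$-sparse $n$-qubit evolution $\rho(x)=e^{-iHx}\rho_0e^{iHx}$, estimate the expectation value of $Z$ on one qubit uniformly to error $\epsilon$. Both $\rho_0$ and $H$ are unknown, and $H$ has spectrum in $\{0,\dots,D/2\}$.*

*Proof.* We may assume $N\le(D/\epsilon)^2$. In the proof of Theorem 5, write $g_j(x)=\cos(k_jx+\phi_j)$. Add a register whose dimension $d$ is the least power of two above $10^8(D/\epsilon)^4$. Assign to each basis vector $|b\rangle$ an independent uniform index $j=j(b)\in[s]$ and a uniform sign $\sigma_b$. Put
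$$\rho(x)=\frac1d\sum_b|b\rangle\langle b|\otimes\frac{\mathbb I+sa\,[\cos(k_jx+\phi_j)Z+\sigma_b\sin(k_jx+\phi_j)Y]}2.$$
This state is $2s$-sparse and evolves under $H=\sum_b|b\rangle\langle b|\otimes k_{j(b)}(\mathbb I-\sigma_bX)/2$.

A copy can be prepared by first drawing $b$. Until a value of $b$ repeats, each pair $(j(b),\sigma_b)$ is fresh, and averaging over it leaves the qubit in the state $\rho_f(x)$. A protocol can therefore be simulated on $\rho_f$ up to total variation distance $N^2/d<0.01$.

Let $\hat p_j$ be the fraction of labels with index $j$. Then $\mathbb E\sum_j|\hat p_j-1/s|\le\sqrt{s/d}$. Since $sa=16\epsilon$, the function $\operatorname{Tr}[Z\rho(\cdot)]$ is uniformly within $\epsilon/2$ of $f$, except with probability $0.01$. The proof of Theorem 5 tolerates any error below $2\epsilon$ and a further loss of $0.04$ in probability, so it applies unchanged. ∎

## VI. Conclusions

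The nearly linear sample complexity of Ref. [1] can be upgraded from $L^2$ to $L^4$, with unknown support and with the tomographic procedure still used as a black box. For $p>4$, no protocol maintains this scaling in general. In the Fourier basis with $D\ge s^2$ and $\epsilon\le\min\{s^{-2/p},1/800\}$, the optimal cost for a qubit is $\tilde\Theta(s^{2-4/p}/\epsilon^2)$.

Our optimality statements concern $s$, $D$ and $\epsilon$ at fixed system size. We have not determined the best joint dependence on these parameters and the set of observables, or the exact logarithmic factors for finite $p$. The Hamiltonians of Corollary 7 are nonlocal and the initial states are mixed. It remains open whether locality or purity makes uniform tomography cheaper.

## References

[1] F. J. Schreiber, J. Eisert and J. J. Meyer, *Tomography of parametrized quantum states*, arXiv:2407.12916.

[2] J. Barreto and D. Lidar, *Compressed sensing shadow tomography*, arXiv:2602.12518.

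[3] M. Moeller, S. Neumayer, K. Pozharska, T. Sommerfeld and T. Ullrich, *High-dimensional sparse recovery from function samples: Decoders, guarantees and instance optimality*, arXiv:2503.16209.

[4] J. van Doornmalen, M. Molina, V. Verdugo and J. Verschae, *Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials*, arXiv:2606.17319.

[5] O. Collier, L. Comminges and A. B. Tsybakov, *Minimax estimation of linear and quadratic functionals on sparsity classes*, Ann. Statist. **45**, 923 (2017).

[6] E. Arias-Castro, E. J. Candès and M. Davenport, *On the fundamental limits of adaptive sensing*, arXiv:1111.4646.

[7] D. L. Donoho, I. M. Johnstone, G. Kerkyacharian and D. Picard, *Density estimation by wavelet thresholding*, Ann. Statist. **24**, 508 (1996).

[8] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle (1980–81).

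[9] R. E. Schapire, Y. Freund, P. Bartlett and W. S. Lee, *Boosting the margin*, Ann. Statist. **26**, 1651 (1998).

[10] M. B. Giles, *Multilevel Monte Carlo path simulation*, Oper. Res. **56**, 607 (2008).

[11] A. Cheu and J. Ullman, *The limits of pan privacy and shuffle privacy for learning and estimation*, arXiv:2009.08000.

[12] A. Zygmund, *Trigonometric Series*, Vol. II, Ch. X (Cambridge University Press, 1959).

[13] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing* (Birkhäuser, 2013).

[14] H.-Y. Huang, R. Kueng and J. Preskill, *Predicting many properties of a quantum system from very few measurements*, Nature Phys. **16**, 1050 (2020).

[15] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

## Appendix A: Proof of Lemma 4

We change the distribution of the components one at a time. Once some of them depend on $\theta$, so do the queries, and Eq. (2) can no longer be applied directly. We therefore insert a cutoff that is close to one initially and makes every replacement small, whatever the queries are.

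Let $\tau=Na^2$ and $R=\sqrt{2\tau}$, and let $\xi$ be a standard Gaussian vector in $\mathbb R^N$. For a finite signed measure $\nu$ on $\{\pm a\}^N$ and $\eta>0$, define
$$V_r(v)=\int q^{\otimes r}e^{\langle v,q\rangle}d\nu(q),\qquad W(v)=\sup_{r\ge0}R^{-r}\|V_r(v)\|,\qquad\Psi(v)=\mathbb P[W(v+\xi)\le\eta].$$
Tensors carry the Euclidean norm. The function $W$ is finite because $\|q\|^2=\tau$.

**Lemma A.1 (Smoothed cutoff).** *If $\|\bar v-v\|\le2\sqrt\tau$ and the matrix $G$ has operator norm at most $2$, then*
$$\Big|\int e^{\langle v,q\rangle}\Psi(\bar v+Gq)\,d\nu(q)\Big|\le\eta e^{10\tau}.$$

*Proof.* Expanding the exponential writes $V_r(v+\Delta)$ as the sum over $i\ge0$ of the contractions of $V_{r+i}(v)$ with $\Delta^{\otimes i}/i!$. Hence
$$W(v+\Delta)\le e^{R\|\Delta\|}W(v).\tag{A1}$$
So either $W$ vanishes identically or $\ln W$ is $R$-Lipschitz.

Suppose the latter, and let $\ell=\ln W(\bar v+\xi)$. Gaussian concentration [15, Theorem 5.5] gives $\mathbb Ee^{t(\ell-\mathbb E\ell)}\le e^{t^2R^2/2}$ for all real $t$. Since $\mathbb EV_r(\bar v+\xi)=e^{\tau/2}V_r(\bar v)$, convexity of the norm gives $W(\bar v)\le\mathbb Ee^\ell$. Using $t=1$ and $t=-2$, we obtain
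$$\Psi(\bar v)\,W(\bar v)^2\le\eta^2\,\mathbb Ee^{-2\ell}\,(\mathbb Ee^\ell)^2\le\eta^2e^{3R^2}.\tag{A2}$$
The resulting bound on $\Psi(\bar v)W(\bar v)^2$ also holds if $W$ vanishes.

Shifting the Gaussian shows that the integral in the lemma equals
$$\mathbb E\Big[\mathbf 1\{W(\bar v+\xi)\le\eta\}\int e^{\langle v,q\rangle}e^{\langle\xi,Gq\rangle-\|Gq\|^2/2}\,d\nu(q)\Big].$$
By the Cauchy–Schwarz inequality, its square is at most
$$\Psi(\bar v)\iint e^{\langle v,q+q'\rangle+\langle Gq,Gq'\rangle}d\nu(q)\,d\nu(q')=\Psi(\bar v)\sum_r\frac{\|G^{\otimes r}V_r(v)\|^2}{r!}\le\Psi(\bar v)e^{4R^2}W(v)^2.$$
By Eqs. (A1) and (A2), this is at most $\eta^2e^{7R^2+4R\sqrt\tau}\le\eta^2e^{20\tau}$. ∎

*Proof of Lemma 4.* By fixing its random seed, we may assume that the learner is deterministic. Then $x_t$ is a function of $y_{<t}$, and it suffices to compare the laws of $(\theta,y)$.

**Step 1: Binary components.** Attach to each component $g$ independent variables $U_1,\dots,U_N$, uniform on $[-1,1]$, and write $\mathsf g=(g,U)$. Define $q_y(\mathsf g)\in\{\pm a\}^N$ by
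$$q_y(\mathsf g)_t=a\operatorname{sgn}\big(g(x_t(y_{<t}))-U_t\big).$$
Let answer $t$ have mean $w_t$, where $w=\sum_jq_y(\mathsf g_j)$. The variables $U_t$ are fresh at step $t$, so this does not change the law of $(\theta,y)$. Given the $\mathsf g_j$, the transcript $y$ has probability $P(y|w)=\prod_t(1+y_tw_t)/2$.

For $w\in[-1/4,1/4]^N$, put
$$\zeta_t=\frac{y_t}{1+y_tw_t},\qquad v(y,w)_t=\frac1{2a}\ln\frac{1+a\zeta_t}{1-a\zeta_t}.$$
For every $q\in\{\pm a\}^N$,
$$\frac{P(y|w+q)}{P(y|w)}=\prod_t(1+\zeta_tq_t)=e^{\langle v(y,w),q\rangle}\prod_t\sqrt{1-a^2\zeta_t^2}.\tag{A3}$$
Moreover, $v_t$ depends on $w$ only through $w_t$, and $|\partial v_t/\partial w_t|=((1+y_tw_t)^2-a^2)^{-1}\le2$.

**Step 2: Hybrids.** Let $\nu_{\theta,y}$ be the law of $q_y(\mathsf g)$ for $g\sim\pi_\theta$, minus its law for $g\sim\pi_0$. Let $\Psi_{\theta,y}$ be the associated cutoff. Fix a test $\phi(\theta,y)\in[0,1]$ and define
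$$I_j=\mathbb E_j\big[\phi(\theta,y)\,\Psi_{\theta,y}(v(y,w))\big].$$
Under $\mathbb E_j$, the first $j$ components come from $\pi_\theta$ and the others from $\pi_0$.

To compare $I_j$ with $I_{j-1}$, condition on $\theta$ and on all $\mathsf g_i$ with $i\ne j$. Put $w'=\sum_{i\ne j}q_y(\mathsf g_i)$. By Eq. (A3), the conditional difference has modulus at most
$$\sum_yP(y|w')\,\Big|\int e^{\langle v(y,w'),q\rangle}\Psi_{\theta,y}\big(v(y,w'+q)\big)\,d\nu_{\theta,y}(q)\Big|.$$

Each $q_t$ takes only two values, so $v(y,w'+q)=\bar v+Gq$ for a vector $\bar v$ and a diagonal matrix $G$. The derivative bound gives $|G_{tt}|\le2$ and $|\bar v_t-v(y,w')_t|\le2a$. Lemma A.1 therefore bounds every integral by $\eta e^{10\tau}$. Since $w'_t$ depends only on $y_{<t}$, the weights $P(y|w')$ sum to one. Thus
$$|I_s-I_0|\le s\eta e^{10\tau}.\tag{A4}$$

**Step 3: The cutoff is initially close to one.** Under $\mathbb E_0$, the secret $\theta$ is independent of $(y,w)$. Fix $y$ and a vector $v'$. Apply Eq. (2) to each entry of $V_r(v')$, and use Jensen's inequality for the average over $U$. This gives
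$$\mathbb E_\theta\|V_r(v')\|^2\le\kappa\tau^r\,\mathbb E_{\mathsf g}e^{2\langle v',q_y(\mathsf g)\rangle},$$
where $\mathsf g$ is an independent component with $g\sim\bar\pi$.

Now use $W^2\le\sum_r(2\tau)^{-r}\|V_r\|^2$, Markov's inequality and $\mathbb Ee^{2\langle\xi,q\rangle}=e^{2\tau}$. We find
$$\mathbb E_0[1-\Psi_{\theta,y}(v(y,w))]\le\frac{2\kappa e^{2\tau}}{\eta^2}\,\mathbb E_0\mathbb E_{\mathsf g}\prod_t\frac{(1+\zeta_tq_y(\mathsf g)_t)^2}{1-a^2\zeta_t^2}.$$
Condition on $\mathsf g$, the $\mathsf g_j$ and $y_{<t}$. Then $q_y(\mathsf g)_t$ is fixed, while $\zeta_t$ has mean zero and modulus at most $4/3$. Factor $t$ therefore has conditional mean at most $(1+16a^2/9)(1+2a^2)\le e^{4a^2}$. The right-hand side is at most $2\kappa e^{6\tau}/\eta^2$.

Combining this with Eq. (A4),
$$\mathbb E_s\phi\ge I_s\ge\mathbb E_0\phi-2\kappa e^{6\tau}/\eta^2-s\eta e^{10\tau}.$$
The choice $\eta=(\kappa/s)^{1/3}$ proves the lemma. ∎

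## Appendix B: Proof of the lower bound in Theorem 6 for $4<p<\infty$

Let $\Lambda=C_1\ln(D/\epsilon)$ for a sufficiently large absolute constant $C_1$. If $Q<\Lambda^{2p+3}$, then Eq. (3) suffices. Otherwise, set
$$m=\lceil s\Lambda^{2p}/Q\rceil,\qquad r=s/m,\qquad h=32\epsilon(200r^2)^{1/p},$$
and let $n$ be the odd integer in $[sr,sr+2)$. The three terms in the definition of $Q$ imply, respectively,
$$\frac{\Lambda^3}2\le\frac Q{2\Lambda^{2p}}\le r\le\frac Q{\Lambda^{2p}},\qquad n\le D,\qquad h\le121\Lambda^{-4}.$$
Also, $r^2\le n/m\le2r^2$.

On the grid $\Gamma$ of $n$ equispaced points, $\varphi_0,\dots,\varphi_{n-1}$ are orthonormal for the uniform measure. For $x,z\in\Gamma$, they satisfy $\sum_{k<n}\varphi_k(x)\varphi_k(z)=n\mathbf 1\{x=z\}$.

**Step 1: The signal.** Draw $m$ independent uniform pairs $(z_i,\omega_i)\in\Gamma\times\{\pm1\}$. Set
$$\beta=(16m\Lambda)^{-1/2},\qquad b_k=\beta\sum_{i=1}^m\omega_i\varphi_k(z_i)\qquad(0\le k<n).$$
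Draw $s$ components independently, choosing $\sigma\varphi_k/\sqrt2$ with probability $(1+\sigma b_k)/(2n)$. Here $b_k$ is clipped to $[-1,1]$ if necessary. Put
$$f=a_1\sum_{j=1}^sg_j,\qquad a_1=\frac{\sqrt2\,h}{s\beta}.$$
If no clipping occurs, the conditional mean of $f(z)$ for $z\in\Gamma$ is $h\sum_i\omega_i\mathbf 1\{z=z_i\}$.

Each of the following events fails with probability at most $10^{-3}$.

1. All sums $b_k$ with the term $i=1$ omitted have modulus at most $1/2$. Hoeffding's inequality bounds the failure probability by $2ne^{-\Lambda}$. On this event no clipping occurs.
2. On $\Gamma$, the function $f$ is within $h/2$ of its conditional mean. The failure probability is at most $2ne^{-s\beta^2/16}=2ne^{-r/(256\Lambda)}$.
3. No point of $\Gamma$ is drawn more than $\Lambda$ times. The failure probability is at most $n/\lceil\Lambda\rceil!$.
4. The point $z_1$ differs from all other $z_i$. The failure probability is at most $r^{-2}$.

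Let $E$ be the intersection of these events. On $E$ we have $\omega_1f(z_1)\ge h/2$. The Lebesgue constant of trigonometric interpolation on $\Gamma$ is $O(\log n)$ [12], so also $\|f\|_\infty\le h\Lambda^2\le1/2$. In particular, $\rho_f$ is a valid $s$-sparse state.

**Step 2: An accurate protocol finds the sign.** Run the protocol whenever $\|f\|_\infty\le1/2$. Replace its estimate by an $L^p$-nearest trigonometric polynomial $\hat f$ of degree at most $(n-1)/2$. On success, $\|\hat f-f\|_p\le2\epsilon$. By Eq. (1), the number of grid points with $|\hat f-f|\ge h/2$ is then at most
$$n(32\epsilon/h)^p=\frac n{200r^2}\le\frac m{100}.$$
The pairs $(z_i,\omega_i)$ are exchangeable. Hence, with probability at most $0.01$, the protocol succeeds, event 4 holds and $z_1$ is one of these points. It follows that
$$\mathbb P[E\text{ and }\omega_1\hat f(z_1)>0]\ge\tfrac23(1-0.004)-0.01>0.65.\tag{B1}$$

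**Step 3: Attenuation.** Lemma 4 needs a smaller amplitude. Set $\gamma=\min\{1,1/(4sa_1)\}$ and $a=\gamma a_1$. We simulate each query to $f$ by $L=\lceil8\gamma^{-2}\ln(200N)\rceil$ queries to $\gamma f$. Average the answers, divide by $\gamma$, clip to $[-1,1]$, and return a sign with that mean.

If $\|f\|_\infty\le1/2$, Hoeffding's inequality bounds the bias caused by clipping by
$$\int_{1/2}^\infty2e^{-L\gamma^2t^2/2}\,dt\le\frac1{200N}.$$
A learner making $NL$ queries to $\gamma f=a\sum_jg_j$ therefore achieves probability at least $0.64$ in Eq. (B1).

**Step 4: The sign is hidden.** Condition on values of $(z_i,\omega_i)_{i\ge2}$ for which event 1 holds. Let $\theta=(z_1,\omega_1)$, and let $\pi_0$ be the distribution of a component when the term $i=1$ is omitted. Then
$$\pi_\theta[F]-\pi_0[F]=\frac{\beta\omega_1}{2n}\sum_k\varphi_k(z_1)\big(F(k,+)-F(k,-)\big).$$
So Eq. (2) holds with $\kappa=\beta^2/n$, and $s^2\kappa\le1/(16\Lambda)$.

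If $NLa^2\le1/10$, Lemma 4 bounds the probability of $\omega_1\hat f(z_1)>0$ by $1/2+3e(16\Lambda)^{-1/3}\le0.6$. This contradicts Step 3, so $NLa^2>1/10$. Since $a_1^2=32h^2\Lambda/(sr)$, we obtain
$$N\ln(200N)\ge\frac{c\,sr}{\Lambda h^2}\ge\frac{c'\,s\,r^{1-4/p}}{\Lambda\epsilon^2}.$$

We may assume $N\le(D/\epsilon)^2$, since otherwise the claim is immediate. Then $\ln(200N)\le\Lambda$. Together with $r\ge Q/(2\Lambda^{2p})$, this gives
$$N\ge\frac{c}{\Lambda^{2p+3}}\,\frac s{\epsilon^2}\,Q^{1-4/p}.\qquad∎$$
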